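# Memory and Randomness Requirements in Repeated Bounded-Randomness Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orzech and Rinard measure the complexity $C(x)$ of a mixed strategy $x$ by the common denominator of its probabilities, and study players limited to complexity at most $c$, their *capability*. We ask whether memory can replace capability when the game is repeated. Our player has $s$ private states and rolls one fair die with at most $c$ faces per round. We prove two results for constant-sum games with rational payoffs in which she has a unique optimal strategy $x$.

First, the least capability with which finite memory secures the value is, within a factor of 2, the larger of two numbers: the largest prime power dividing $C(x)$, and the reciprocal of the smallest positive probability in $x$. This can be logarithmic in $C(x)$.

Second, fix the game and a capability $c$ below this threshold. The optimal long-run loss is $2^{-\Theta(s)}$ if $c>|\operatorname{supp}x|$. It is $s^{-\theta+o(1)}$, with $\theta$ determined by a Rényi entropy, if $2^{H(x)}\le c<|\operatorname{supp}x|$. It is bounded away from zero if $c<2^{H(x)}$. At $c=|\operatorname{supp}x|$ it is superpolynomially small, and we leave its exact rate open.

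The constructions extend to general-sum games: capability $n+1$ lets both players implement any fixed rational Nash equilibrium of an $n\times n$ game with error $2^{-\Omega(s)}$.

## 1 Introduction

The minimax theorem lets each player secure the value of a constant-sum game, provided that she can sample from an optimal mixed strategy. Orzech and Rinard [OR23] showed that this can be demanding. They constructed $n\times n$ games with binary payoffs whose unique Nash equilibrium (NE) has probabilities with a common denominator exponential in $n$. In some of their general-sum games the burden falls on one player, while the other only needs the uniform distribution.

Their games are played once. In a repeated game, a player can carry private information from one round to the next. Her opponent then faces an average of simple strategies, weighted by his beliefs about her memory, and this average can be complex. However, her actions reveal information about her memory, and she must replenish it with the same limited randomness.

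We study how far this mechanism goes. The answer depends on four features of the optimal strategy: its entropy, its support size, its smallest positive probability, and the factorization of its denominator.

### 1.1 Model and motivation

Following [OR23], the *complexity* $C(x)$ of a rational distribution $x$ is the least common denominator of its entries. A player with *capability* $c$ may use the strategies with $C(x)\le c$. These are exactly the strategies obtainable from one roll of a fair die with at most $c$ faces. We impose this restriction in every round.

**Definition 1.** A *$(c,s)$-automaton* has at most $s$ states and a fixed initial state. Each state $j$ has a fair die with $d_j\le c$ faces. In each round the die of the current state is rolled once. The state and the roll determine the action. The state, the roll and the opponent's action determine the next state.

Actions are public, while states and rolls are private. The opponent knows the automaton and is unrestricted. For $s=1$ we recover the strategy set of the bounded-randomness game of [OR23].

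**Definition 2.** In a constant-sum game with value $v$, the *loss* of an automaton for player 1 is
$$\sup\ \limsup_{T\to\infty}\ \big(v-\text{her expected average payoff in the first }T\text{ rounds}\big),$$
where the supremum is over all strategies of player 2. Let $\ell(c,s)$ be the least loss of a $(c,s)$-automaton. The *finite-memory requirement* $R$ is the least $c$ such that $\ell(c,s)=0$ for some $s$.

For a rational distribution $x$, we write:

- $\sigma(x)=|\operatorname{supp}x|$;
- $\tau(x)=1/\min\{x_a\mid x_a>0\}$, the *patience* of $x$;
- $P(x)$ for the largest prime power dividing $C(x)$, or 1 if $C(x)=1$;
- $H_\alpha(x)=\frac1{1-\alpha}\log\sum_a x_a^\alpha$ for the Rényi entropy, and $H=H_1$ for the Shannon entropy.

Throughout, $\log$ is in base 2.

### 1.2 Our results

If $x$ is the unique optimal strategy, a player without memory needs capability $C(x)$ to secure the value. Our first result gives the corresponding requirement with memory.

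**Theorem 1.** *Consider a constant-sum game with rational payoffs in which player 1 has a unique optimal strategy $x$. Then*
$$\max\{P(x),\tau(x)\}\le R\le\max\{P(x),\lceil2\tau(x)\rceil\}.$$
*In particular, for $c\ge2\tau(x)$, finite memory achieves zero loss iff $C(x)$ divides $\operatorname{lcm}(1,\dots,c)$. The constant 2 in the upper bound cannot be reduced.*

The upper bound comes from rounding a fractional automaton inside a lattice that is designed to have short generators. The lower bound comes from the probabilities of long runs of one action.

Theorem 1 gives the chain $2^{H(x)}\le\sigma(x)\le\tau(x)\le R\le C(x)$. Our main result describes the loss when the capability is below $R$.

**Theorem 2.** *Fix a game as in Theorem 1 and a capability $c<R$. The following hold as $s\to\infty$, with constants that depend on the game and on $c$.*

1. *If $c<2^{H(x)}$, then $\ell(c,s)=\Theta(1)$.*
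2. *If $2^{H(x)}\le c<\sigma(x)$, then $\ell(c,s)=s^{-\theta+o(1)}$, where $\theta\ge0$ is the unique solution of $H_{1/(1+\theta)}(x)=\log c$.*
3. *If $c=\sigma(x)$, then $2^{-O(s)}\le\ell(c,s)\le s^{-\omega(1)}$.*
4. *If $c>\sigma(x)$, then $\ell(c,s)=2^{-\Theta(s)}$.*

We do not determine the exact rate in Item 3. Item 4 says that, once the die has more faces than $x$ has actions, $\log\log(1/\varepsilon)\pm O(1)$ bits of memory are necessary and sufficient for loss $\varepsilon$.

The natural approach is to keep a buffer of sampled actions. A buffer of length $k$ costs exponentially many states in $k$, which suggests only a polynomial rate. Our automata instead spend most of their time in one state, and have one further state for each scale of probability. The rare states supply the less significant digits of the target probabilities. They also supply the digits needed to reproduce the distribution of the state, almost independently of the actions played.

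The construction also applies to general-sum games. Say that two automata *$\varepsilon$-implement* a NE if each player's long-run average payoff is at least her NE payoff minus $\varepsilon$, and no unilateral deviation, however complex, earns more than her NE payoff plus $\varepsilon$. We use $\liminf$ for the first condition and $\limsup$ for the second.

**Theorem 3.** *Let $(x,y)$ be a NE of an $n\times n$ game with payoffs in $[0,1]$.*

1. *For every $s$, it is $(2\cdot9^{-s})$-implemented by two $(64ns,s)$-automata.*
2. *If $x$ and $y$ are rational, it is $2^{-\Omega(s)}$-implemented by two $(n+1,s)$-automata as $s\to\infty$, with constants that depend on $x$ and $y$.*

So, up to an error exponentially small in $s$, both players in the asymmetric games of [OR23] can use the same capability $n+1$. The constants in Item 2 may be large, whereas Item 1 is uniform over all games.

**Example 1.** Every distribution $(x_1,x_2)$ with positive entries is the unique optimal strategy for the payoff matrix $\operatorname{diag}(x_2,x_1)$. Take $x=(\frac5{12},\frac7{12})$ and two states. The first rolls a 4-sided die and plays $(\frac12,\frac12)$. The second rolls a 6-sided die and plays $(\frac13,\frac23)$. Each roll leaves an independent fair bit, which becomes the next state. From round 2 on, the actions are i.i.d. with law $x$. Thus $R\le6$, while $C(x)=12$.

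Theorem 1 gives much larger savings. For $c\ge5$, let $\Lambda=\operatorname{lcm}(1,\dots,c)$ and $x=(\frac12+\frac1\Lambda,\frac12-\frac1\Lambda)$. Then $C(x)=\Lambda=e^{(1+o(1))c}$, while $R\le c$. No larger complexity is compatible with $R\le c$.

**Example 2.** The $8\times8$ constant-sum game in [OR23, Example 2] has the unique optimal strategy
$$x=\tfrac1{34}(6,2,3,1,4,5,4,9).$$
Here $2^{H(x)}\approx6.88$, $\sigma(x)=8$ and $\tau(x)=C(x)=34$, so $R=34$. Every regime occurs:

| Capability $c$ | Loss $\ell(c,s)$ |
|---|---|
| $1,\dots,6$ | $\Theta(1)$ |
| $7$ | $s^{-\theta+o(1)}$, with $\theta\approx0.16$ |
| $8$ | positive and $s^{-\omega(1)}$ |
| $9,\dots,33$ | $2^{-\Theta(s)}$ |
| $34$ or more | $0$ |

**Relationship with entropy.** With unbounded memory, the value can be secured as soon as $\log c\ge H(x)$ [GV02], so denominators play no role. Theorem 1 shows that they matter under every finite memory bound, whichever sampling algorithm the player uses.

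**Relationship with approximate NEs.** Without memory, loss $\varepsilon$ can require capability $\Omega(1/\varepsilon)$ even in $2\times2$ games. Indeed, every strategy of complexity at most $c$ is $\Omega(1/c)$-far from $(\frac12+\frac1{4c},\frac12-\frac1{4c})$. By Theorem 3, in repeated play capability $O(n\log(1/\varepsilon))$ and $O(\log(1/\varepsilon))$ states always suffice.

### 1.3 Organization

Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 reduces the problem to generating an unpredictable sequence (proofs in Appendix A). Section 5 establishes the bounds and deduces Theorems 1–3 (remaining proofs in Appendices B–E).

## 2 Related Work

### 2.1 Sampling Algorithms

Building a distribution from the digits of its probabilities goes back to Knuth and Yao [KY76]. Li [Li21] showed that if $q$ is majorized by $p$, then $p$ can be generated from a sample of $q$ and an independent geometric variable. Our packing lemma uses the same idea of geometrically decreasing masses. Here these masses must also be regenerated at every step, almost independently of the output. An auxiliary distribution that is returned unchanged is known in quantum information as a catalyst [JP99].

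Kozen and Soloviev [KS22] and Draper and Saad [DS26a, DS26b] study the memory of exact online samplers whose amortized entropy consumption is within $\varepsilon$ of optimal. The latter two papers give upper and lower bounds of order $\log(1/\varepsilon)$ bits. Those samplers may read arbitrarily many random bits before producing an output. A player of bounded capability has one roll per round.

Rényi entropies govern buffer overflow in variable-length coding [Jel68], and the exponent in Theorem 2, Item 2 has a similar form.

### 2.2 Repeated Games with Bounded Entropy or Memory

Neyman and Okada [NO00] studied repeated zero-sum games under an entropy constraint. The closest work to ours is by Gossner and Vieille [GV02], who determined the maxmin value when a player's only randomness is a private i.i.d. sequence. Related questions are treated in [HNU16, VG19]. Item 1 of Theorem 2 is the entropy argument of [NO00, GV02], included for completeness. Those characterizations place no bound on memory, so they do not distinguish among the other regimes.

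Repeated zero-sum games between deterministic finite automata are studied in [BP93, NS10]. Our automata receive fresh randomness in each round and face an unrestricted opponent.

### 2.3 Patience

Hansen, Ibsen-Jensen, Podolskii and Tsigaridas [HIPT13] constructed $n\times n$ win-lose constant-sum games whose unique optimal strategy has patience $n^{\Omega(n)}$. By Theorem 1, these games have $R=n^{\Omega(n)}$. So finite memory does not always make exact play cheap.

## 3 Problem Setup

**Games:** Payoff matrices are $A,B\in[0,1]^{n\times n}$. In a constant-sum game, $v$ is the value for player 1, and for a mixed strategy $z$ we put
$$\Gamma(z)=v-\min_b(z^TA)_b.$$
A unique optimal strategy of a game with rational payoffs is rational.

**Words:** For a word $w=w_1\cdots w_k$, put $x_w=x_{w_1}\cdots x_{w_k}$. For matrices $M_a$, put $M_w=M_{w_1}\cdots M_{w_k}$. Distributions on states are row vectors, $e_j$ is the point mass at $j$, and $\mathbf1$ is the all-ones column vector.

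**Bias:** Fix a target distribution $x$ and strategies for both players. For a public history $h$, let $z^h$ be the conditional law of player 1's next action. With $h$ the random history of the first $t$ rounds, define
$$\xi_t=\mathbb E\|z^h-x\|_1,\qquad \bar\xi=\limsup_{T\to\infty}\frac1T\sum_{t<T}\xi_t.$$
We call $\bar\xi$ the *bias*. An automaton is *oblivious* if it ignores the opponent's actions. In that case $z^h$ depends only on its own past actions, and $\xi_t$ does not depend on the opponent.

**Generators:** A *generator* over a finite alphabet $W$ has finitely many states. State $j$ has a die with $D_j$ faces, and each face is labeled by a next state $k$ and an output $w\in W$. Let $M_w(j,k)$ be the fraction of the faces of $j$ labeled $(k,w)$.

Given a distribution $\pi$ on the states, define the seminorm
$$\|\nu\|_*=\|\nu-(\nu\mathbf1)\pi\|_1.$$
It satisfies $\|\pi\|_*=0$ and $\|\nu\|_*\le2\|\nu\|_1$. The generator is *$\eta$-good* for a distribution $z$ on $W$ if, for some $\pi$,
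$$\sum_w\|\pi M_w-z_w\pi\|_1\le\eta,\tag{G1}$$
$$\sum_w\|e_jM_w\|_*\le\tfrac12\quad\text{for every state }j.\tag{G2}$$
Condition (G1) says that an observer with belief $\pi$ predicts approximately $z$, and approximately keeps his belief after seeing the output. Condition (G2) prevents the errors from accumulating.

## 4 Basic Properties

The three lemmas below are proved in Appendix A. The first relates loss to bias.

**Lemma 1.** *Let $x$ be an optimal strategy of player 1 in a constant-sum game, and measure bias with respect to $x$.*

1. *The loss of an oblivious automaton is at most $\bar\xi/2$.*
2. *If $x$ is unique, there is a $\kappa>0$, depending only on the game, with the following property. Suppose that in each round player 2 best-responds to $z^h$ with probability $p$, and otherwise plays an optimal strategy. If the resulting bias is $\bar\xi$, then the loss is at least $p\kappa\bar\xi$.*

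The second shows that a good generator need not be initialized from $\pi$.

**Lemma 2.** *Started from any state, a generator that is $\eta$-good for $z$ satisfies $\xi_t\le5\eta+2^{1-t}$ with respect to $z$.*

The third lets us work with blocks of $L$ rounds. For fixed $L$, this costs a constant factor in the number of states.

**Lemma 3.** *Suppose that a generator over $(\operatorname{supp}x)^L$ has $S$ states and is $\eta$-good for $x^{\otimes L}$. Suppose also that $D_j=d_j^L$ with integers $d_j\le c$. Then there is an oblivious $(c,SL(cn)^L)$-automaton with bias at most $10\eta$ with respect to $x$.*

## 5 Bounds on the Loss

### 5.1 Upper Bounds

All three upper bounds come from one packing lemma, proved in Appendix B. For an integer base $r\ge2$, let $\operatorname{dig}_l(t)=\lfloor r^lt\rfloor\bmod r$ be the digit of $t$ with place value $r^{-l}$.

**Lemma 4.** *Let $z$ be a distribution on $W$, and let $D\ge1$ and $K\ge0$ be integers. For $k=0,\dots,K$, take $m_k\ge1$ states $j$ of weight $u_j=r^{-k}$, where $m_0=1$. Let $S=\sum_km_k$. Suppose that*

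1. $\sum_{k\ge1}m_kr^{-k}\le\frac18$;
2. $N_l:=\sum_{j,w}\operatorname{dig}_l(Du_jz_w)\le m_l\lfloor D/8\rfloor$ *for $l=1,\dots,K$.*

*Then some generator on these states, with all dice of size $D$, is $\eta$-good for $z$ with $\eta=2S|W|r^{-K}/D$.*

**Proposition 1.** *Let $x$ be a distribution on $[n]$. There are oblivious $(c,s)$-automata with the following biases, where Items 2 and 3 are for fixed $x,c,\alpha$ and $s\to\infty$:*

1. *at most $2\cdot9^{-s}$, if $c=64ns$;*
2. *$2^{-\Omega(s)}$, if $x$ is rational and $c>\sigma(x)$;*
3. *$O(s^{-(1-\alpha)/\alpha})$, if $0<\alpha<1$ and $H_\alpha(x)<\log c$.*

*Proof.* **Item 1.** Apply Lemma 4 with $z=x$, $r=9$, $K=s-1$, $m_k=1$ and $D=64ns$. The first hypothesis holds, and $N_l\le8ns=D/8$. The generator is itself an automaton, and $\eta\le9^{1-s}/32$. By Lemma 2 its bias is at most $5\eta\le2\cdot9^{-s}$.

For the other two items take $W=(\operatorname{supp}x)^L$, $z=x^{\otimes L}$ and $D=c^L$. In both cases $L$ will be independent of $K$.

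**Item 2.** Take $r=9cC(x)$ and $m_k=1$. Each $Dx_w$ is a multiple of $r^{-L}$ and is less than $r^L$. Its digits therefore sum to at most $2Lr$. Multiplication by $r^{-k}$ only shifts the digits, so for a large enough $L$,
$$N_l\le2Lr\,\sigma(x)^L\le\lfloor c^L/8\rfloor.$$
Lemmas 3 and 4 give $O(K)$ states and bias $O(Kr^{-K})$. Take $K$ as large as $s$ allows.

**Item 3.** Let $Z=\sum_ax_a^\alpha$, so that $c^\alpha Z<c$. Choose $r$ with $r^\alpha\ge2$ and $r^{1-\alpha}\ge9$, and let $m_k=\lfloor r^{\alpha k}\rfloor$. The first hypothesis holds.

For every $t>0$, at most $2t^{-\alpha}$ states have weight at least $t$. A pair $(j,w)$ contributes to $N_l$ only if $u_j\ge r^{-l}/(Dx_w)$. Hence, for a large enough $L$,
$$N_l\le2r\sum_w(r^lDx_w)^\alpha\le4r\,m_l\,(c^\alpha Z)^L\le m_l\lfloor c^L/8\rfloor.$$
Lemmas 3 and 4 give $O(r^{\alpha K})$ states and bias $O(r^{-(1-\alpha)K})$. Again take $K$ as large as $s$ allows. ∎

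*Proof of Theorem 3.* Give the players oblivious automata of bias at most $\varepsilon$ with respect to $x$ and $y$. After a history $h$, every action of player 2 earns at most $x^TBy+\frac12\|z^h-x\|_1$. So no deviation earns more than $x^TBy+\varepsilon/2$ in the long run. The same argument applies to player 1.

Without deviations, the two action sequences are independent. In round $t+1$, the laws of the two actions are within the players' respective values of $\xi_t$ of $x$ and $y$, in $\ell_1$ distance. So both long-run payoffs are within $\varepsilon$ of the NE payoffs. Now use Items 1 and 2 of Proposition 1. ∎

### 5.2 Constant and Polynomial Lower Bounds

These bounds rest on a count. After any history, a $(c,s)$-automaton facing a deterministic opponent has at most $sc^k$ possible continuations of length $k$. The proof is in Appendix C.

**Proposition 2.** *Fix a game as in Theorem 1 and a capability $c$.*

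1. *If $H(x)>\log c$, then $\ell(c,s)=\Omega(1)$.*
2. *If $0<\alpha<1$ and $H_\alpha(x)>\log c$, then $\ell(c,s)=\Omega(s^{-(1-\alpha)/\alpha})$.*

### 5.3 $2^{-O(s)}$ Lower Bound

Proofs for this subsection are in Appendix D. Fix a game as in Theorem 1, an optimal strategy $y$ of player 2, and an action $b$ with $y_b\ge1/n$.

Given a $(c,s)$-automaton, let $M_a(j,k)$ be the probability that, in state $j$ and against $b$, it plays $a$ and moves to $k$. Call the automaton *exact* if there is a rational distribution $\pi$ on its states with
$$\pi M_w\mathbf1=x_w\quad\text{for every word }w.\tag{1}$$

The key lemma says that an automaton which is not exact violates (1) noticeably on a short word, whatever the opponent believes about its state.

**Lemma 5.** *There is a $\gamma$, depending only on $n$, $c$ and $C(x)$, with the following property. If a $(c,s)$-automaton is not exact, then every distribution $\mu$ on its states satisfies*
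$$\max_{|u|\le4s}|\mu M_u\mathbf1-x_u|\ge2^{-\gamma s}.$$

**Proposition 3.** *Fix a game as in Theorem 1 and a capability $c$.*

1. *A $(c,s)$-automaton that is not exact has loss at least $2^{-O(s)}$.*
2. *If some $(c,s)$-automaton is exact, then $c\ge R$, $c\ge P(x)$ and $c\ge\tau(x)$.*

### 5.4 Zero Loss

The last ingredient combines dice of different sizes. It is proved in Appendix E.

**Proposition 4.** *Let $x$ be rational and $c>\tau(x)$. Let $\mathcal D$ be the set of integers in $(\tau(x),c]$. If $C(x)$ divides $\operatorname{lcm}\mathcal D$, then for some $s$ there is an oblivious $(c,s)$-automaton with bias 0.*

*Proof of Theorem 1.* By Proposition 3, an automaton with zero loss is exact, and the lower bound follows.

For the upper bound, let $c\ge\max\{P(x),2\tau(x)\}$. Every prime power dividing $C(x)$ has a multiple in $(c/2,c]$, and this multiple lies in $\mathcal D$. Proposition 4 and Lemma 1 then give zero loss.

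To see that the constant 2 is needed, let $p$ be an odd prime. Take the diagonal game of Example 1 with $x_1=\frac{p-1}{p(p+1)}$. Then $P(x)=p$ and $\tau(x)\le p+3$. We show that $R\ge2p$.

Suppose that an automaton with $c<2p$ is exact. By (1), $x_1^k$ is a sum of positive terms of the form $\pi_{j_1}/(d_{j_1}\cdots d_{j_k})$. Its $p$-adic valuation is $-k$, so some term has valuation at most $-k$. The only available die size divisible by $p$ is $p$ itself. Hence all but $O(1)$ of the dice in that term have size $p$, and $x_1^k=\Omega(p^{-k})$ as $k\to\infty$. This contradicts $x_1<1/p$. ∎

*Proof of Theorem 2.* By Lemma 1, the biases in Proposition 1 bound the loss from above. Item 1 follows from Proposition 2.

In Items 2 and 3, $x$ is not uniform on its support, since otherwise $2^{H(x)}=R$. So $H_\alpha(x)$ decreases strictly and continuously from $\log\sigma(x)$ to $H(x)$ as $\alpha$ goes from 0 to 1.

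For Item 2, let $\alpha$ tend to $1/(1+\theta)$, from below in Proposition 2 and from above in Item 3 of Proposition 1. When $\theta=0$, the trivial upper bound $\ell\le1$ suffices.

For Item 3, Item 3 of Proposition 1 applies to every $\alpha\in(0,1)$. For Item 4, use Item 2 of Proposition 1. In both cases $c<R$, so no automaton is exact, and Proposition 3 gives the lower bound. ∎

## A Omitted Proofs in Section 4

*Proof of Lemma 1.* After a history $h$, player 1's expected payoff is at least $v-\Gamma(z^h)$. Since payoffs lie in $[0,1]$, we have $\Gamma(z)\le\frac12\|z-x\|_1$. This proves Item 1.

If $x$ is unique, then $\Gamma$ is continuous on the simplex and positive except at $x$. It is a maximum of finitely many affine functions, so near $x$ it is positively homogeneous in $z-x$. By compactness, $\Gamma(z)\ge\kappa\|z-x\|_1$ for some $\kappa>0$. The opponent of Item 2 holds player 1 to at most $v-p\Gamma(z^h)$ after $h$. Take expectations and average over the rounds. ∎

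*Proof of Lemma 2.* Let $\nu\ge0$, and write $\nu=(\nu\mathbf1)\pi+\nu'$. Then $\nu'\mathbf1=0$ and $\|\nu'\|_1=\|\nu\|_*$.

By (G1), $\sum_w\|\pi M_w\|_*=\sum_w\|\pi M_w-z_w\pi\|_*\le2\eta$. Expanding $\nu'$ in the vectors $e_j$ and using (G2), we get
$$\sum_w\|\nu M_w\|_*\le2\eta\,(\nu\mathbf1)+\tfrac12\|\nu\|_*.\tag{2}$$
The matrix $\sum_wM_w$ is stochastic, so the same decomposition gives
$$\sum_w|\nu M_w\mathbf1-z_w\,\nu\mathbf1|\le\eta\,(\nu\mathbf1)+\|\nu\|_*.\tag{3}$$

Let $j$ be the initial state. For $h\in W^t$ put $\nu_h=e_jM_h$, so that $\nu_h\mathbf1$ is the probability of $h$. Let $\Phi_t=\sum_{h\in W^t}\|\nu_h\|_*$. Then $\Phi_0\le2$, and (2) gives $\Phi_{t+1}\le2\eta+\Phi_t/2$. Hence $\Phi_t\le4\eta+2^{1-t}$. Summing (3) over $h$ gives $\xi_t\le\eta+\Phi_t$. ∎

*Proof of Lemma 3.* Divide the rounds into blocks of length $L$. The automaton stores a generator state $j$, a word $w$ of length $L$, and the rolls made so far in the current block. This takes at most $S\cdot n^L\cdot Lc^L$ states.

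During a block it plays $w$ and rolls a $d_j$-sided die in each round. The $L$ rolls form one roll of the generator's die, which determines $j$ and $w$ for the next block. The first block uses a fixed word.

Let $Q$ be the law of the word played in a block, conditioned on the earlier blocks. Write $Q(u)$ for the probability of a prefix $u$. For each $k<L$, the triangle inequality gives
$$\sum_{|u|=k}\sum_a|Q(ua)-x_aQ(u)|\le\sum_{u,a}|Q(ua)-x_{ua}|+\sum_u|Q(u)-x_u|\le2\|Q-x^{\otimes L}\|_1.$$
So the expected error in each round is at most twice that of its block. Apply Lemma 2. ∎

## B Omitted Proofs in Section 5.1

*Proof of Lemma 4.* Call the state of weight 1 state 0. Let $U=\sum_ju_j$ and $\pi_j=u_j/U$.

Regard each of the $D$ faces of state $j$ as a *token* of size $u_j$. For each state $j$ and output $w$, create a *bin* $(j,w)$ of capacity $Du_jz_w$. The total size of the tokens and the total capacity of the bins both equal $DU$.

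A placement of all tokens into bins labels all faces, and so defines a generator. For this generator,
$$(\pi M_w)_j-z_w\pi_j=\frac{\text{content of }(j,w)-\text{capacity of }(j,w)}{DU}.\tag{4}$$

We place the tokens in four steps.

1. For each $l=1,\dots,K$, put $\operatorname{dig}_l(Du_jz_w)$ tokens of size $r^{-l}$ into each bin $(j,w)$. By the second hypothesis, this can be done using at most $\lfloor D/8\rfloor$ tokens of each state.

2. For $j\ne0$, put $\lfloor Du_jz_w\rfloor$ tokens of state 0 into bin $(j,w)$. By the first hypothesis, this uses at most $D/8$ tokens.

3. While some bin $(0,w)$ has unfilled capacity at least 1, add to it unused tokens of total size exactly 1. Such tokens exist. The unused tokens have total size equal to the total unfilled capacity, which is at least 1. Take them in nonincreasing order of size. Both 1 and the current partial sum are multiples of the next token's size, so the sum reaches 1 without passing it.

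4. Every bin now lacks less than $r^{-K}$, so the unused tokens have total size at most $S|W|r^{-K}$. Put all of them into one bin $(0,w)$.

The absolute differences between contents and capacities sum to at most $2S|W|r^{-K}$. Since $U\ge1$, equation (4) gives (G1).

Only Steps 1 and 2 place tokens into bins $(j,w)$ with $j\ne0$. So every state moves to a nonzero state with probability at most $\frac18$. Also $\|e_0\|_*=2(1-\pi_0)\le\frac14$, and $\|e_k\|_*\le2$ for all $k$. Therefore
$$\sum_w\|e_jM_w\|_*\le\tfrac14+2\cdot\tfrac18=\tfrac12,$$
which is (G2). ∎

## C Omitted Proofs in Section 5.2

*Proof of Proposition 2.* Fix a $(c,s)$-automaton. Let player 2 always play a pure best response to $z^h$, breaking ties in a fixed way. By Lemma 1, it suffices to bound $\bar\xi$ from below.

**Item 1.** At most $c^T$ histories of length $T$ are possible. The chain rule for entropy gives
$$\sum_{t<T}\mathbb E\,H(z^h)\le T\log c.$$
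Choose $\delta>0$ such that $H(z)\ge\log c+\delta$ whenever $\|z-x\|_1\le\delta$. By Markov's inequality, the $t$-th summand is at least $(1-\xi_t/\delta)(\log c+\delta)$. Hence $\bar\xi\ge\delta^2/(\log c+\delta)$.

**Item 2.** Let $Z=\sum_ax_a^\alpha\ge1$ and $\rho=c^{1-\alpha}/Z<1$. Fix a possible history $h$ of length $t$. Let $Q(w)$ be the conditional probability that player 1's next actions form the word $w$. Put
$$F_k=\sum_{|w|=k}Q(w)^\alpha,\qquad \Delta_k(h)=\sum_{|w|=k}\sum_a|Q(wa)-x_aQ(w)|.$$
Then $\mathbb E\Delta_k(h)=\xi_{t+k}$.

At most $sc^k$ words of length $k$ have $Q(w)>0$. By Hölder's inequality, $F_k\le(sc^k)^{1-\alpha}$, so $F_k/Z^k\to0$.

Since $t\mapsto t^\alpha$ is subadditive,
$$(x_aQ(w))^\alpha\le Q(wa)^\alpha+|Q(wa)-x_aQ(w)|^\alpha.$$
Sum over the at most $nsc^k$ pairs $(w,a)$ with $Q(w)>0$, and apply Hölder's inequality again:
$$ZF_k\le F_{k+1}+(nsc^k)^{1-\alpha}\Delta_k(h)^\alpha.$$
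Divide by $Z^{k+1}$ and sum over $k$. Since $F_0=1$ and $Z\ge1$,
$$1\le(ns)^{1-\alpha}\sum_{k\ge0}\rho^k\Delta_k(h)^\alpha.$$
Averaging over $h$ and over $t<T$, Jensen's inequality gives
$$1\le(ns)^{1-\alpha}\sum_{k\ge0}\rho^k\Big(\frac1T\sum_{t<T}\xi_{t+k}\Big)^\alpha.$$
Each inner average is at most 2, and its $\limsup$ is $\bar\xi$. Letting $T\to\infty$ yields
$$\bar\xi\ge(1-\rho)^{1/\alpha}(ns)^{-(1-\alpha)/\alpha}.\qquad∎$$

## D Omitted Proofs in Section 5.3

*Proof of Lemma 5.* Let $\Lambda=\operatorname{lcm}(1,\dots,c)$ and $q=C(x)$. Each $\Lambda M_a$ is an integer matrix, and $M=\sum_aM_a$ is stochastic. Fix $\mu$, and let $\delta$ be the maximum in the statement. We show that if $\delta<2^{-\gamma s}$ for a large enough $\gamma$, then the automaton is exact.

**Step 1: the limiting matrix is a short polynomial in $M$.** Let $\Pi=\lim_T\frac1T\sum_{t<T}M^t$. Write the characteristic polynomial of $\Lambda M$ as $(X-\Lambda)^mG(X)$ with $G(\Lambda)\ne0$. Then $G$ is a monic integer polynomial of degree less than $s$, and its roots have modulus at most $\Lambda$. In particular,
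$$1\le|G(\Lambda)|\le(2\Lambda)^s.$$
The eigenvalue 1 of a stochastic matrix is semisimple, and $\Pi$ is its spectral projection. Therefore
$$\Pi=\varphi(M),\qquad\text{where }\varphi(X)=G(\Lambda X)/G(\Lambda).$$
The absolute values of the coefficients of $\varphi$ sum to at most $(2\Lambda)^s$. The entries of $\Pi$ have the common denominator $|G(\Lambda)|$.

**Step 2: one recurrent class is correct on short words.** Let $\pi^1,\pi^2,\dots$ be the stationary distributions of the recurrent classes of $M$. Each is a row of $\Pi$, and $\mu\Pi=\sum_i\lambda_i\pi^i$ is a convex combination of them.

The vector $\pi^i(M_w-x_wI)$ is supported on class $i$. Multiplying it by $\Pi$ therefore gives $(\pi^iM_w\mathbf1-x_w)\pi^i$. Hence
$$\sum_i\lambda_i(\pi^iM_w\mathbf1-x_w)^2=\mu\,\varphi(M)(M_w-x_wI)\,\varphi(M)(M_w-x_wI)\,\mathbf1.\tag{5}$$

For $|w|\le s$, expand the right side formally as $\sum_uf_u\,\mu M_u\mathbf1$. Only words with $|u|\le4s$ occur, and $\sum_u|f_u|\le4(2\Lambda n)^{2s}$. Substituting the scalar $x_a$ for each $M_a$ shows that $\sum_uf_ux_u=0$. So (5) is at most $4(2\Lambda n)^{2s}\delta$.

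There are at most $(2n)^s$ nonempty words of length at most $s$. Summing over them, we find an $i$ such that $\pi=\pi^i$ satisfies
$$\sum_{1\le|w|\le s}(\pi M_w\mathbf1-x_w)^2\le4(2n)^s(2\Lambda n)^{2s}\delta.$$
Each $\pi M_w\mathbf1-x_w$ in this sum is rational with denominator at most $(2\Lambda^2q)^s$. If $\gamma$ is large enough, all of them are therefore zero.

**Step 3: short words suffice.** This is the standard equivalence argument for probabilistic automata [Paz71]. Let $V_k$ be the span of the vectors $M_w(M_a-x_aI)\mathbf1$ with $|w|<k$ and $a\in[n]$. Then $V_0=\{0\}$ and $V_{k+1}=V_1+\sum_aM_aV_k$. So the chain $V_0\subseteq V_1\subseteq\cdots$ is constant once two consecutive terms agree. The dimension is at most $s$, so $V_k=V_s$ for all $k\ge s$.

By Step 2, $\pi$ annihilates $V_s$. Thus $\pi M_{wa}\mathbf1=x_a\,\pi M_w\mathbf1$ for all $w$ and $a$, which gives (1). ∎

*Proof of Proposition 3.* **Item 1.** In each round, let player 2 best-respond to $z^h$ with probability $\frac12$, and otherwise play $y$. After every history he plays $b$ with probability at least $\frac1{2n}$.

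Let $\mu_h$ be the conditional law of the state after a history $h$ of length $t$. Put
$$\Delta_k(h)=\sum_{|w|=k}\sum_a|\mu_hM_{wa}\mathbf1-x_a\,\mu_hM_w\mathbf1|.$$
Telescoping along a word $u$ gives $|\mu_hM_u\mathbf1-x_u|\le\sum_{k<|u|}\Delta_k(h)$. By Lemma 5,
$$\sum_{k<4s}\Delta_k(h)\ge2^{-\gamma s}.$$

Given $h$, the next $k$ rounds are $(w_1,b),\dots,(w_k,b)$ with probability at least $(2n)^{-k}\mu_hM_w\mathbf1$. After these rounds, action $a$ has conditional probability $\mu_hM_{wa}\mathbf1/\mu_hM_w\mathbf1$. Therefore $\xi_{t+k}\ge(2n)^{-k}\,\mathbb E\Delta_k(h)$.

It follows that $\sum_{k<4s}\xi_{t+k}\ge(2n)^{-4s}2^{-\gamma s}$ for every $t$. So $\bar\xi\ge2^{-O(s)}$, and Lemma 1 gives the bound on the loss.

**Item 2.** Let $\pi$ satisfy (1), and choose $j$ with $\pi_j>0$. Consider the oblivious automaton that starts in $j$ and always updates as if the opponent had played $b$. It produces each word $w$ with probability $e_jM_w\mathbf1\le x_w/\pi_j$.

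So for every $T$, the relative entropy of its first $T$ actions with respect to $x^{\otimes T}$ is at most $\ln(1/\pi_j)$ nats. The chain rule, Pinsker's inequality and Jensen's inequality give
$$\sum_t\xi_t^2\le2\ln(1/\pi_j).$$
Its bias is therefore 0. By Lemma 1 its loss is 0, so $c\ge R$.

Let $N$ be a common denominator of $\pi$, and let $x_a>0$. By (1), $x_a^k=\pi M_a^k\mathbf1$ for all $k$. Hence $N(\Lambda x_a)^k$ is an integer for all $k$, where $\Lambda=\operatorname{lcm}(1,\dots,c)$. This forces $\Lambda x_a\in\mathbb Z$. So $C(x)$ divides $\Lambda$, that is, $P(x)\le c$.

Finally, $\pi M_a^k\mathbf1$ is a positive sum over paths, and each nonzero term is at least $c^{-k}/N$. Letting $k\to\infty$ gives $x_a\ge1/c$. Hence $\tau(x)\le c$. ∎

## E Omitted Proofs in Section 5.4

*Proof of Proposition 4.* By Lemma 3, it suffices to construct, for some $L$, a 0-good generator for $x^{\otimes L}$ whose dice have sizes $d^L$ with $d\in\mathcal D$. Let $q=C(x)$ and $J=\lceil L\log c\rceil$.

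The states are the pairs $(d,i)$ with $d\in\mathcal D$ and $i\in\{*,0,\dots,J\}$. State $(d,i)$ has a die of size $d^L$. The weights are
$$u_{d,*}=2^J,\qquad u_{d,i}=2^J+2^i\quad(0\le i\le J).$$
There are $S=O(L)$ states. Let $U=\sum_ju_j$, $\pi_j=u_j/U$ and $g_j=u_j/D_j$. The weights are within a factor of 2 of each other, so $\pi_j\ge\frac1{2S}$.

**Claim.** *If $f\in\mathbb R^S$ and $\langle f,g\rangle\in q^{-L}\mathbb Z$, then there is an $\hat f\in\mathbb Z^S$ with $\langle\hat f,g\rangle=\langle f,g\rangle$ and $\|\hat f-f\|_\infty\le S(J+1)$.*

*Proof of the claim.* The numbers $g_{d,0}-g_{d,*}=d^{-L}$ generate the group $(\operatorname{lcm}\mathcal D)^{-L}\mathbb Z$, which contains $q^{-L}\mathbb Z$. So some $f^0\in\mathbb Z^S$ satisfies $f-f^0\in g^\perp$.

For an unknown vector $\psi\in\mathbb R^S$, abbreviate $\psi'_{d,i}=\psi_{d,i}-\psi_{d,*}$. Let $\operatorname{bit}_i$ denote the binary digit with place value $2^i$. Consider the following equations, for all $d\in\mathcal D$:
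$$\psi'_{d,i+1}=2\psi'_{d,i}\quad(0\le i<J),\qquad \psi'_{d,J}=\psi_{d,*},$$
$$\sum_{i=0}^J\operatorname{bit}_i(d^L)\,\psi'_{d,i}=\sum_{i=0}^J\operatorname{bit}_i(c^L)\,\psi'_{c,i}.$$

The vector $g$ is a solution. The first line determines every $\psi_{d,i}$ from $\psi'_{d,0}$. The second line then reads $d^L\psi'_{d,0}=c^L\psi'_{c,0}$. So the solution space is exactly $\mathbb Rg$.

The coefficient vectors of these equations therefore span $g^\perp$. Their entries are integers of absolute value at most $J+1$. Choose a basis among them, expand $f-f^0$ in this basis, and round each coefficient to an integer. Adding the result to $f^0$ gives $\hat f$. This proves the claim.

For each state $k$ and each $w\in(\operatorname{supp}x)^L$, define $f^{k,w}\in\mathbb R^S$ by $f^{k,w}_j=D_j\pi_kx_w$. Then
$$\langle f^{k,w},g\rangle=u_kx_w\in q^{-L}\mathbb Z,\qquad\sum_{k,w}f^{k,w}_j=D_j.$$

Order the pairs $(k,w)$, and apply the claim to each partial sum of the vectors $f^{k,w}$. Leave the empty sum and the full sum unchanged, since they are already integral. Consecutive differences of the rounded sums are integer vectors $N^{k,w}$ with
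$$\langle N^{k,w},g\rangle=u_kx_w,\qquad\sum_{k,w}N^{k,w}_j=D_j,\qquad\|N^{k,w}-f^{k,w}\|_\infty\le2S(J+1)=O(L^2).$$
On the other hand,
$$f^{k,w}_j\ge\frac1{2S}\Big(\frac{\min\mathcal D}{\tau(x)}\Big)^L,$$
which grows exponentially in $L$. So for a large enough $L$,
$$|N^{k,w}_j-f^{k,w}_j|\le\tfrac14f^{k,w}_j\quad\text{for all }j,k,w.\tag{6}$$
In particular, every $N^{k,w}_j$ is positive.

Label $N^{k,w}_j$ faces of state $j$ by $(k,w)$. Then
$$(\pi M_w)_k=\langle N^{k,w},g\rangle/U=x_w\pi_k,$$
so (G1) holds with $\eta=0$. By (6),
$$\sum_w\|e_jM_w\|_*\le2\sum_w\|e_jM_w-x_w\pi\|_1\le\tfrac12,$$
which is (G2). ∎
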